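# Homogeneous adaptive estimators for uncertain strict-feedback systems: global stability and the critical growth exponents 2, 5, 14, 41, …

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model reference-based control (MRBC) matches an uncertain strict-feedback (SF) system to a unit-gain reference model by placing the same scalar adaptive estimator in every subsystem (SS). Nothing in this design separates the time scales of the SSs. This paper determines how much gain mismatch and nonlinearity such estimators can absorb, for the unsaturated full-state loop of any order. Suppose that the unknown control gains lie between unknown positive constants, and that the uncertainty in SS $i$ grows in the state $x_j$ with degree below $(3^{i-j+1}+1)/2$. Then every positive tuning gives global exponential convergence to a bounded set. This holds for the original controller, under smoothness bounds on the plant, and for a derivative-free version, under continuity alone. Finite escape becomes possible if one exponent reaches its threshold or one control gain is negative. The asymptotic root-mean-square output matching error is $O(\xi^{-2/3})$ in the adaptation gain $\xi$, and this order is attained. Finally, with identical Nussbaum gains and dead zones, the derivative-free cascade achieves any preassigned positive asymptotic accuracy under the same growth conditions when every control direction is unknown.

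## 1. Introduction

The MRBC framework of Shahna, Humaloja, and Mattila (2025) has two stages. Homogeneous adaptive estimators (HAEs) match the plant to a chain of integrators. Adaptive controllers with barrier Lyapunov functions (HAC-BLFs) then steer that chain. The word "homogeneous" means that all SSs use the same law. If SS $i$ has control gain $g_i$, its HAE must absorb the mismatch $(g_i-1)x_{i+1}$. The residual set obtained in that work depends on this term, which contains a state whose boundedness is itself in question. The difficulty is real: with equal frozen estimator gains, a third-order linear plant can be unstable however large those gains are (Section 3.4). It is therefore natural to ask which plants the identical adaptive laws actually stabilize.

For relative degree one, a gain that integrates the squared error is classical (Byrnes & Willems, 1984). So are its modifications by leakage (Ioannou & Kokotović, 1984), sign probing (Nussbaum, 1983), and dead zones (Ilchmann & Ryan, 1994). At higher relative degree, existing designs add structure:

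- High-gain output feedback uses prescribed powers of one gain (Bullinger & Allgöwer, 2005; Hoagg & Bernstein, 2004).
- Adaptive backstepping builds its cancellation or damping terms recursively from known functions. Examples are Ye and Jiang (1998), for unknown directions, and Karafyllis, Aslanidis, and Krstic (2026), for unknown positive input coefficients and unmodeled dynamics.
- Dynamic surface control avoids derivatives through filters tuned to bounds on the plant (Swaroop, Hedrick, Yip, & Gerdes, 2000).
- The closest designs in structure are the low-complexity cascades of Bechlioulis and Rovithakis (2014) and Zhang and Yang (2019). They need no growth restriction, but their feedback is singular on a funnel boundary, inside which the errors must start.

The HAEs have none of these devices. No global theorem appears to be available for a plain cascade of such scalar laws of arbitrary length. This paper makes four contributions.

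(1) For positive control gains and subcritical growth, the unsaturated loop is globally stable in the sense of Theorem 3.1, without any gain ordering or known plant bound. The result survives deletion of every derivative from the controller.

(2) The growth thresholds $2,5,14,41,\dots$ and the sign condition are sharp. Critical exponents are familiar in discrete-time adaptive control (Guo, 1997). Those found here belong to this continuous-time architecture and do not limit other controllers.

(3) The adaptation gain, listed as having no effect on performance by Shahna et al. (2025), determines the attainable accuracy at a sharp rate.

(4) On the same subcritical class, $n$ unknown control directions are handled globally by identical scalar Nussbaum laws, without backstepping terms, filters, or singular feedback.

Section 2 reduces the MRBC loop to a cascade of HAEs. Section 3 treats positive control gains, and Section 4 treats unknown directions. Section 5 applies the results to an actuator model, and Section 6 concludes. The main proofs are in the appendices.

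## 2. The MRBC loop as a cascade of HAEs

### 2.1. Model problem

With $\boldsymbol x_i=(x_1,\dots,x_i)$ and $x_{n+1}=u$, consider

$$\dot x_i=g_i(t,\boldsymbol x_i)x_{i+1}+d_i(t,\boldsymbol x_i),\qquad i=1,\dots,n. \tag{1}$$

All modeling terms and disturbances are included in the unknown $d_i$. Throughout, the state is measured exactly and the input is not saturated. Put $e_i=x_i-\hat x_i$, $e_0=e_{n+1}=0$, and $\hat x_{n+1}=u$. The HAEs are

$$\dot{\hat x}_i=\hat x_{i+1}+F_i,\qquad F_i=k_ie_i+e_{i-1}, \tag{2}$$

$$k_i=\tfrac12\lambda_i+z_i,\qquad \dot z_i=-\beta_iz_i+\xi_i^2e_i^2,\qquad z_i(0)\ge0. \tag{3}$$

Here $\lambda_i,\beta_i\ge0$ and $\xi_i>0$. In the notation of Shahna et al. (2025), $z_i=\xi_i\tilde\Psi_i$ and $F_i=f_i^*$.

Given a reference $x_{1d}$, the HAC-BLFs set $\bar e_i=\hat x_i-x_{id}$, $x_{(i+1)d}=\dot x_{id}+\bar f_i-F_i$, and $u=x_{(n+1)d}$. With exact derivatives, this gives

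$$\begin{aligned}
\dot{\bar e}_i&=\bar e_{i+1}+\bar f_i,\qquad
\bar f_i=-\tfrac12\gamma_i\bar e_i-\epsilon_i\theta_i\frac{\bar e_i}{Q_i}-\frac{Q_i}{Q_{i-1}}\bar e_{i-1},\\
\dot\theta_i&=-\kappa_i\theta_i+\epsilon_i(\bar e_i/Q_i)^2,\qquad Q_i=o_i^2-\bar e_i^2 .
\end{aligned} \tag{4}$$

Terms containing $\bar e_0$ or $\bar e_{n+1}$ are absent, and $\gamma_i,\epsilon_i,\kappa_i>0$. Each funnel radius $o_i$ is a positive constant plus a positive decaying exponential.

### 2.2. Reduction of the loop

System (4) does not involve the plant. It only generates a reference.

**Lemma 2.1.** *If $|\bar e_i(0)|<o_i(0)$ for all $i$, then the solution of (4) is global, $\sup_t|\bar e_i|/o_i<1$, and $\theta_i$ and every derivative of $\bar e_i$ are bounded.*

**Proof.** Let $y_i=\bar e_i/Q_i$ and $U=\frac12\sum_i[\log(o_i^2/Q_i)+(\theta_i-1)^2]$. The couplings telescope, as in Shahna et al. (2025), leaving

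$$\dot U\le\sum_i\Big[-\tfrac12\gamma_i\bar e_i^2/Q_i-\kappa_i\theta_i(\theta_i-1)-\epsilon_iy_i^2+|\dot o_i||y_i|\Big].$$

Since $\log(o_i^2/Q_i)\le\bar e_i^2/Q_i$, we have $\dot U\le-cU+C$ for some $c,C>0$. Thus $U$ is bounded and each $Q_i$ is bounded away from zero. Repeated differentiation of (4) finishes the proof. ∎

Set $r=x_{1d}+\bar e_1$. By (2), the MRBC input is the case $\sigma=1$ of

$$\hat x_1=r,\qquad \hat x_{i+1}=\sigma\dot{\hat x}_i-k_ie_i-e_{i-1},\qquad u=\hat x_{n+1},\qquad \sigma\in\{0,1\}. \tag{5}$$

The case $\sigma=0$ is a derivative-free cascade, which can be used directly with $r=x_{1d}$. In both cases, $\hat x_{i+1}$ is a function of $t,x_1,z_1,\dots,x_i,z_i$. The closed-loop state is therefore $(x,z)$, or equivalently $(e,z)$, and

$$\dot e_i=-g_ik_ie_i+h_i,\qquad h_i=g_ie_{i+1}+v_i,\qquad v_i=d_i-g_ie_{i-1}+(\sigma g_i-1)\dot{\hat x}_i. \tag{6}$$

### 2.3. Class of uncertainties

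An index $b\in\{0,1\}$ distinguishes tracking under persistent disturbances ($b=1$) from regulation ($b=0$).

**Assumption 2.1.** The functions $g_i,d_i$ are continuous. For unknown constants $\underline g,\bar g,L>0$ and exponents $p_{ij}\ge1$,

$$\underline g\le|g_i|\le\bar g,\qquad |d_i|\le L(b+\Phi_i),\qquad \Phi_i=\sum_{j\le i}\big(|x_j|+|x_j|^{p_{ij}}\big).$$

The signals $r,\dot r$ are continuous and bounded, and $r=0$ if $b=0$.

If $\sigma=1$, then $r$ also has bounded continuous derivatives up to order $n$, and $g_i,d_i\in C^{n-1-i}$ for $i\le n-2$. Up to order $n-1-i$, the partial derivatives of $g_i$ are bounded, those of $d_i$ are bounded by $L(1+\Phi_i)$, and the pure time derivatives of $d_i$ are bounded by $L(b+\Phi_i)$.

**Remark 2.1.** The extra smoothness for $\sigma=1$ ensures that the derivatives in (5) exist. The closed loop has a continuous right-hand side, and the stability statements apply to every maximal solution.

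Define the **critical exponents**

$$p^*_{ij}=\frac{3^{\,i-j+1}+1}{2},\qquad j\le i. \tag{7}$$

They equal $2,5,14,41,\dots$ for $i-j=0,1,2,3,\dots$. The plant is *subcritical* if $p_{ij}<p^*_{ij}$ for all $j\le i$.

## 3. Stability of HAEs with positive control gains

### 3.1. Global stability

Write $\xi_i=\xi\bar\xi_i$, where the $\bar\xi_i>0$ are arbitrary and fixed, and $\xi\ge1$ is a common scale.

**Theorem 3.1.** *Consider (1), (3), and (5) under Assumption 2.1, with all $g_i>0$ and all $p_{ij}\le p_{ij}^*$. Let all $\beta_i>0$ if $b=1$, and all $\beta_i=0$ if $b=0$. There is $\xi_*\ge1$, equal to $1$ for a subcritical plant, such that for $\xi\ge\xi_*$ all solutions are global and the following statements hold.*

*(a) If $b=1$, then*

$$|x(t)|+|z(t)|+|u(t)|\le K\exp(-ct)+R,$$

*where $c,R>0$ do not depend on $(x(0),z(0))$, and $K$ is bounded on bounded sets of initial states. Moreover, with $C$ independent of $\xi$ and of the initial state,*

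$$\limsup_{t\to\infty}|e_1(t)|\le C\xi^{-1/3},\qquad
\limsup_{T\to\infty}\Big(\frac1T\int_0^Te_1^2\,dt\Big)^{1/2}\le C\xi^{-2/3}. \tag{8}$$

*(b) If $b=1$, $e_1(0)=0$, $z(0)=0$, and $x(0)$ lies in a fixed bounded set, then $\sup_{t\ge0}|e_1(t)|\le C'\xi^{-1/3}$, with $C'$ independent of $\xi$.*

*(c) If $b=0$, then $x(t)\to0$, $u(t)\to0$, and every $z_i$ has a finite limit.*

**Proof.** See Appendices A and B.

Since the $\bar\xi_i$ are arbitrary, every positive tuning works for a subcritical plant. The mechanism is as follows. An error of size $W$ in one SS can drive its gain to size $W$, and the resulting virtual control has energy of order $W^3$. The next HAE integrates squared error, so $W^3$ is its natural scale. Appendix B turns this observation into a Lyapunov function of nested cubes.

### 3.2. Prescribed performance of the plant output

The barriers in (4) constrain the reference model. Theorem 3.1 transfers the output constraint to the plant.

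**Corollary 3.1.** *Consider the MRBC loop under the hypotheses of Theorem 3.1 with $b=\sigma=1$, where $x_{1d}$ has bounded continuous derivatives of orders $0,\dots,n$. Fix $\theta(0)$ and $x(0)$ with $|x_1(0)-x_{1d}(0)|<o_1(0)$. Initialize $\hat x_1(0)=x_1(0)$, $z(0)=0$, and $\bar e_i(0)=0$ for $i\ge2$. Then, for all sufficiently large $\xi$,*

$$|x_1(t)-x_{1d}(t)|<o_1(t)\quad\text{for all }t\ge0.$$

**Proof.** The solution of (4), and hence $r$, is independent of $\xi$. Lemma 2.1 gives $\inf_t(o_1-|\bar e_1|)>0$. Apply Theorem 3.1(b) to $x_1-x_{1d}=e_1+\bar e_1$. ∎

The required $\xi$ depends on the plant bounds and the initial state.

### 3.3. Sharpness of the conditions

**Theorem 3.2.** *Fix $n$, $\sigma$, $b$, any tuning in (3), any nonzero constant gains $g_1,\dots,g_n$, and $r=0$. In each case below, there are smooth time-invariant $d_1,\dots,d_n$ satisfying Assumption 2.1 for which the plant state escapes in finite time from some initial condition.*

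*(a) One arbitrarily chosen exponent $p_{ij}$ equals $p^*_{ij}$, and all other exponents are suitable subcritical values.*

*(b) As in (a), but with any $p_{ij}>p_{ij}^*$ and with $L$ arbitrarily small.*

*(c) Some $g_j$ is negative, and all exponents are suitable subcritical values.*

**Proof.** See Appendix C.

Thus there are three regimes for positive control gains. Below (7), every positive tuning works. At (7), a sufficiently large $\xi$ works, but no tuning works for all $L$. Above (7), no tuning works for the whole class, even if $L$ is small. Part (c) shows that the unsaturated, unmodified HAEs cannot guarantee stability under unknown control directions.

### 3.4. Parameter sensitivity analysis

*Adaptation is essential.* Take $n=3$, $\sigma=1$, $r=d_i=0$, control gains $(1,1,g)$ with $g>0$, and frozen gains $k_i\equiv k>0$. The characteristic polynomial of (1) and (5) is

$$g^{-1}s^3+3ks^2+(3k^2+2)s+k^3+2k.$$

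It is Hurwitz exactly when $g>(k^2+2)/(9k^2+6)$. Hence no common $k$ stabilizes a plant with $g\le1/9$, whereas Theorem 3.1 applies for arbitrarily small positive $\xi_i$.

*The second rate in (8) is sharp.* Take $g_i=1$, $r=0$, $d_1=1$, and $d_i=0$ for $i>1$. For either $\sigma$, an equilibrium is given by any solution of

$$e_{i+1}-e_{i-1}-k_ie_i+d_i=0,\qquad k_i=\tfrac12\lambda_i+\xi_i^2e_i^2/\beta_i .$$

The inner product of the left-hand sides with $e$ is $e_1-\sum_i k_ie_i^2$. This is negative on large spheres, so a solution exists by Brouwer's theorem. The same identity gives $|e|=O(\xi^{-2/3})$. The first equation then yields $e_1\sim(\beta_1/\xi_1^2)^{1/3}$ as $\xi\to\infty$.

**Table 1.** Roles of the HAE parameters under Theorem 3.1.

| Parameter | Admissible values | Role |
|---|---|---|
| $\lambda_i$ | Any nonnegative value | Not needed for the stated guarantees |
| $\beta_i$ | All positive ($b=1$) | Ultimate bound independent of $(x(0),z(0))$ |
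| $\beta_i$ | All zero ($b=0$) | Exact regulation |
| $\xi_i$ | Any positive value if subcritical; large if critical | Sets the accuracy (8) |

## 4. HAEs for unknown control directions

For a dead zone $\nu\ge0$, replace (3) in every SS by

$$k_i=N(z_i),\qquad \dot z_i=\xi_i^2q_i|e_i|,\qquad z_i(0)\ge0, \tag{9}$$

where

$$N(z)=z\cos\sqrt{\log(1+z)},\qquad q_i=\max\{|e_i|-\nu,0\}.$$

Each law is a scalar controller of the type introduced by Nussbaum (1983) and Ilchmann and Ryan (1994). The next theorem shows that they can be cascaded without coordination.

**Theorem 4.1.** *Consider (1), (5), and (9) for a subcritical plant satisfying Assumption 2.1, with arbitrary signs of the $g_i$ and any $\xi_i>0$. In each case below, every solution is global, $x$ and $u$ are bounded, and each $z_i$ has a finite limit.*

*(a) If $b=0$, $\nu=0$, and $\sigma\in\{0,1\}$, then $x(t)\to0$.*

*(b) If $b=1$, $\nu>0$, and $\sigma=0$, then $\limsup_{t\to\infty}|e_i(t)|\le\nu$ for all $i$. In particular, this bound holds for $x_1-r$.*

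**Proof.** See Appendix D.

## 5. Application to the actuator model

The electromechanical actuator of Shahna et al. (2025) has the model

$$\dot x_1=x_2,\qquad I_{eq}\dot x_2=u-B_{eq}x_2-K_{eq}x_1-f_{eq}F_L(t).$$

It is subcritical for every $I_{eq}>0$ and every bounded continuous load. Theorem 3.1 therefore covers every positive tuning of its unsaturated MRBC loop. An additional cubic spring of unknown size and sign is also covered, since $3<p^*_{21}=5$. An additional term proportional to $x_2|x_2|$ is critical, since $p^*_{22}=2$, and is covered for large $\xi$. No new experiments are reported.

## 6. Conclusion

Identical, uncoordinated HAEs tolerate arbitrary positive control gains that are bounded above and away from zero, together with polynomial growth up to the sharp thresholds (7). The derivatives in the MRBC law are not needed for this property, and a scalar modification removes the sign condition for subcritical plants. Measurement noise and sampling are not treated. Active saturation is excluded because no bounded input can globally stabilize even $\dot x=x+u$.

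## Appendix A. An estimate for the interconnections

**Normalization.** Subtract $\sigma^{i-1}r^{(i-1)}$ from $x_i$ and $\hat x_i$ for $i=1,\dots,n+1$, with $0^0=1$. This preserves the errors and the form of (1) and (5), with the new reference equal to zero. It also preserves Assumption 2.1, with larger constants.

Next, multiply $x,\hat x,e,u$ by $\xi$. This replaces $\xi_i$ by $\bar\xi_i$, $g_i$ by $g_i(t,\boldsymbol x_i/\xi)$, and $d_i$ by $\xi d_i(t,\boldsymbol x_i/\xi)$. For the derivative orders allowed by Assumption 2.1, including $m=0$,

$$|\partial_t^md_i|\le L\Big(b\xi+\sum_{j\le i}\big(|x_j|+\xi^{1-p_{ij}}|x_j|^{p_{ij}}\big)\Big). \tag{A.1}$$

Since $\xi\ge1$, all other derivative bounds remain valid.

Appendices A and B use these variables. The symbol $\lesssim$ hides constants that depend on the plant and reference bounds and on $n,\lambda_i,\beta_i,\bar\xi_i$. These constants do not depend on $\xi$, on the solution, or on the envelope defined next.

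At a given time, call $W_0,\dots,W_n$ an *envelope* if

$$W_0\ge1,\qquad W_0^{9/2}\ge b\xi,\qquad W_i\ge\max\{W_{i-1}^3,|e_i|,z_i\}.$$

Define

$$S_0^2=bW_0,\qquad S_i^2=W_{i-1}^2S_{i-1}^2+e_i^2+bW_i. \tag{A.2}$$

Then $S_i\ge W_{i-1}S_{i-1}\ge b$, and induction gives $S_i\lesssim W_i$. For integers $a,a'\ge1$, it follows that

$$S_{l+a}S_{l+a'}\le S_{l+a+a'-1}^2\lesssim S_{l+a+a'}. \tag{A.3}$$

**Lemma A.1.** *Let $p_{ij}\le p_{ij}^*$, with arbitrary signs of the $g_i$. Use either (3), with $\beta_i=0$ if $b=0$, or (9) with $\nu=0$. Put $\omega=\max_{j\le i\le n}\xi^{1-p_{ij}}W_0^{p_{ij}-p_{ij}^*}$. Every envelope satisfies*

$$|x_i|\lesssim S_i,\qquad |\hat x_{i+1}|\lesssim W_iS_i,\qquad
|v_i|\lesssim\big(b\xi W_0^{-9/2}+W_0^{-1}+\omega\big)W_iS_i. \tag{A.4}$$

**Proof.** Under both laws, $k_i$ is a smooth function of $z_i\ge0$ whose derivatives of each positive order are bounded. In particular, $|k_i|\lesssim W_i$. We prove by induction on $i$ that

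$$|x_l^{(i-l)}|+|e_l^{(i-l)}|\lesssim S_i\quad(l\le i),\qquad
|z_l^{(i-l)}|+|k_l^{(i-l)}|\lesssim S_i\quad(l<i). \tag{A.5}$$

When $\sigma=0$, only derivatives of orders zero and one are asserted or used.

First we record two consequences of (A.5) at all indices up to $i$. Leibniz's rule gives

$$|F_i|\lesssim W_iS_i,\qquad |F_l^{(i-l)}|\lesssim W_{i-1}S_i\quad(l<i). \tag{A.6}$$

Indeed, the term with $k_l$ undifferentiated is $\lesssim W_lS_i$. Each term with $k_l$ differentiated is $\lesssim S_iS_{i-1}$, and the derivative of $e_{l-1}$ is $\lesssim S_{i-1}$.

Also, $p^*_{ij}-1=1+3+\dots+3^{i-j}$, so

$$S_jW_j^{p^*_{ij}-1}\le S_jW_jW_{j+1}\cdots W_i\le W_iS_i. \tag{A.7}$$

Hence $|x_j|^{p_{ij}}\lesssim S_jW_j^{p_{ij}-1}\le W_0^{p_{ij}-p_{ij}^*}W_iS_i$. Since $W_iS_i\ge bW_0^{9/2}$ and $\omega\le1$, (A.1) yields

$$|\partial_t^md_i|\lesssim\big(b\xi W_0^{-9/2}+W_0^{-1}+\omega\big)W_iS_i\lesssim W_iS_i,
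\qquad 1+\Phi_i\lesssim W_i^2. \tag{A.8}$$

For $i=1$, (A.5) follows from $x_1=e_1$. Suppose that it holds at all indices below $i$.

*Reference states.* By (5) and (A.6), for $l\le i$,

$$|\hat x_l^{(i-l)}|=\Big|\sum_{j<l}\sigma^{l-1-j}F_j^{(i-1-j)}\Big|\lesssim W_{i-1}S_{i-1}\le S_i.$$

Thus $|x_i|\lesssim S_i$, and the claims for $e_l$ follow from those for $x_l$.

*Plant states.* Proceed downward through $l=i-1,\dots,1$, and put $m=i-1-l$. With $D=d/dt$,

$$x_l^{(m+1)}=g_lx_{l+1}^{(m)}+\sum_{a=1}^m\binom ma(D^ag_l)\,x_{l+1}^{(m-a)}+D^md_l.$$

The first term is $\lesssim S_i$ by the downward induction. Apart from pure time derivatives, $D^ag_l$ and $D^md_l$ consist of partial derivatives multiplied by products $\prod_sx_{j_s}^{(m_s)}$, where $j_s\le l$, $m_s\ge1$, and $\sum_sm_s\le m$. By (A.3), each product is $\lesssim S_{i-1}$.

Therefore $|D^ag_l|\lesssim W_{i-1}$, and the sum is $\lesssim W_{i-1}S_{i-1}\le S_i$. By (A.8), $|\partial_t^md_l|\lesssim W_lS_l\le S_i$. The remaining terms of $D^md_l$ occur only when $l\le i-2$, and they are $\lesssim W_l^2S_{i-1}\le S_i$.

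*Gains.* With the same $m$,

$$z_l^{(m+1)}=-\beta_lz_l^{(m)}+\bar\xi_l^2D^m(e_l^2),$$

where $\beta_l=0$ under (9). The last term is $\lesssim S_{i-1}^2\lesssim S_i$. The first is $\lesssim S_{i-1}$ if $m\ge1$, and $\lesssim bW_{i-1}\le S_i$ if $m=0$. The chain rule and (A.3) now bound $k_l^{(m+1)}$. This proves (A.5).

Finally, (A.6) gives

$$|\dot{\hat x}_i|=\Big|\sum_{j<i}\sigma^{i-1-j}F_j^{(i-j)}\Big|\lesssim W_{i-1}S_i\le W_0^{-1}W_iS_i.$$

Together with (5), (6), and (A.8), this proves (A.4). ∎

## Appendix B. Proof of Theorem 3.1

Let $W_0\ge\xi^{2/9}$ be constant, and put $\alpha_i=\bar\xi_i^2/\underline g$. Define recursively

$$P_i=W_{i-1}^3,\qquad
\rho_i=\sqrt{P_i^2+M_i^2(\alpha_ie_i^2+z_i^2)},\qquad
W_i=P_i+\rho_i-\eta_iM_iz_i. \tag{B.1}$$

The constants will satisfy $0<\eta_i\le\frac12$ and $M_i\ge2\max\{1,\alpha_i^{-1/2}\}$. Then

$$P_i+\tfrac12\rho_i\le W_i\le2\rho_i,$$

so these functions form an envelope. The term $-\eta_iM_iz_i$ makes the dissipation strict, in the general spirit of Malisoff and Mazenc (2009).

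**Claim.** There are $\eta_i,M_i,c_i,C_i>0$, independent of $W_0$, $\xi$, and $\varepsilon$, such that whenever $|v_j|\le\varepsilon W_jS_j$ for all $j\le i$,

$$\dot W_i\le-c_iS_i^2+C_i\Big(bW_0^{3^i}+\frac{e_{i+1}^2}{W_i^2}+\varepsilon^2S_i^2\Big). \tag{B.2}$$

We argue by induction. Put $G_i=W_{i-1}^2S_{i-1}^2\ge bP_i$. There are $c,C>0$, depending only on earlier choices, such that

$$(1+P_i/\rho_i)\dot P_i\le-cG_i+C\big(bW_0^{3^i}+e_i^2+\varepsilon^2G_i\big). \tag{B.3}$$

For $i=1$, this holds with $c=C=1$, since $\dot P_1=0$ and $G_1=bW_0^3$. For $i>1$, multiply (B.2) at index $i-1$ by $3W_{i-1}^2$. Then use Young's inequality in the form

$$3C_{i-1}W_0^{3^{i-1}}W_{i-1}^2\le c_{i-1}P_i+C'W_0^{3^i},$$

together with $1\le1+P_i/\rho_i\le2$.

Since $g_ik_i\ge\underline gz_i$, equations (3) and (6) give

$$\alpha_ie_i\dot e_i+z_i\dot z_i\le-\beta_iz_i^2+\alpha_ie_ih_i.$$

Differentiating (B.1) therefore yields

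$$\dot W_i\le(1+P_i/\rho_i)\dot P_i-\eta_iM_i\bar\xi_i^2e_i^2
+\beta_i\Big(\eta_iM_iz_i-\frac{M_i^2z_i^2}{\rho_i}\Big)
+\frac{M_i^2\alpha_i|e_i||h_i|}{\rho_i}. \tag{B.4}$$

We have $M_iz_i\le\rho_i$ and $M_i^2z_i^2/\rho_i\ge\rho_i-P_i-M_i\sqrt{\alpha_i}|e_i|$. Because $2\eta_i\le1$, the third term of (B.4) is at most

$$\eta_i\beta_i\big(-\rho_i+2P_i+2M_i\sqrt{\alpha_i}|e_i|\big).$$

First choose $\eta_i$ so that $2\eta_i\beta_i\le c/2$. Then choose $M_i$ so that $\eta_iM_i\bar\xi_i^2\ge C+3$. Recall that $\beta_i=0$ if $b=0$. By Young's inequality, the third and fourth terms of (B.4) are respectively at most

$$-\tfrac12\eta_i\beta_iW_i+\tfrac c2G_i+e_i^2+C''b
\qquad\text{and}\qquad e_i^2+C''h_i^2/W_i^2 .$$

Combining these bounds with (B.3),

$$\dot W_i\le-\tfrac c2G_i-e_i^2-\tfrac12\eta_i\beta_iW_i
+C\big(bW_0^{3^i}+\varepsilon^2G_i\big)+C''\big(b+h_i^2/W_i^2\big).$$

Now $S_i^2=G_i+e_i^2+bW_i$ and $h_i^2\le2\bar g^2e_{i+1}^2+2\varepsilon^2W_i^2S_i^2$. This proves the claim.

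Fix $\varepsilon>0$ with $C_n\varepsilon^2\le c_n/2$, and take $W_0=\Lambda\xi^{2/9}$. In (A.4), the terms $b\xi W_0^{-9/2}$ and $W_0^{-1}$ tend to zero as $\Lambda\to\infty$, uniformly in $\xi\ge1$. So does every subcritical entry of $\omega$. Each critical entry is at most $\xi^{-1}$.

Thus $|v_i|\le\varepsilon W_iS_i$ everywhere, for one fixed large $\Lambda$ and all $\xi\ge\xi_*$. If no entry is critical, we may take $\xi_*=1$. Since $e_{n+1}=0$,

$$\dot W_n\le-\tfrac12c_nS_n^2+C_nbW_0^{3^n}. \tag{B.5}$$

Lemma A.1 gives $|x|+|z|\lesssim W_n$ and $|u|\lesssim W_n^2$. All solutions are therefore global.

**(a)** When $b=1$, we have $S_n^2\ge W_n$. Hence

$$W_n(t)\le W_n(0)\exp(-c_nt/2)+(2C_n/c_n)W_0^{3^n}. \tag{B.6}$$

This proves the first assertion. Since $W_1^{3^{n-1}}\le W_n$, it also gives $\limsup W_1\lesssim W_0^3\lesssim\xi^{2/3}$. Moreover, $|e_1|,z_1\le W_1$ and

$$\bar\xi_1^2\int_0^Te_1^2\,dt\le z_1(T)+\beta_1\int_0^Tz_1\,dt.$$

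Dividing $e_1$ by $\xi$ to undo the scaling gives (8).

**(b)** The initialization gives $W_1(0)=2W_0^3$. For $i\ge2$, the scaled initial state satisfies $|x_i(0)|\lesssim\xi\le W_0^{3^i}$, and (A.4) gives $|\hat x_i(0)|\lesssim W_{i-1}(0)^2$. Since $W_i(0)\lesssim W_{i-1}(0)^3+|e_i(0)|$, induction yields $W_i(0)\lesssim W_0^{3^i}$. By (B.6), $W_1(t)\lesssim\xi^{2/3}$ for all $t\ge0$. Undoing the scaling proves the assertion.

**(c)** When $b=0$, (B.5) shows that $W_n$ is bounded and $e\in L^2$. By (6) and (A.4), $\dot e$ is bounded. Barbălat's lemma gives $e\to0$. Hence $S_n\to0$, and $x,u\to0$ by (A.4). Each $z_i$ is bounded and nondecreasing. ∎

## Appendix C. Proof of Theorem 3.2

We prescribe an escaping trajectory in the original variables, and then construct a plant that produces it.

Let $\tau=1-t$ for $t\in[0,1)$. Write $f\in\mathcal O^a$ if $f$ is smooth and

$$|f^{(m)}|\le C_m\tau^{-\max\{a+m,0\}}\quad\text{for every }m\ge0.$$

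These classes increase with $a$ and contain the constants. Differentiation, Leibniz's rule, and variation of constants give three rules:

- $D\mathcal O^a\subset\mathcal O^{a+1}$.
- $\mathcal O^a\mathcal O^{a'}\subset\mathcal O^{\max\{a,a',a+a'\}}$.
- If $\dot y=-\beta y+f$, with $\beta\ge0$, $f\in\mathcal O^a$, and $a\ne1$, then $y\in\mathcal O^{a-1}$.

**The trajectory.** Fix $j\le i$ and $A>0$, and set $x_j=A/\tau$. For $l<j$, solve $\dot x_l=g_lx_{l+1}$ with $x_l(0)=0$. For $j\le l<i$, set $x_{l+1}=\dot x_l/g_l$. Generate $e_l,z_l,\hat x_{l+1}$ successively from (3) and (5), with $z_l(0)=0$. For $i<l\le n+1$, set $x_l=\hat x_l$. The residuals

$$\varphi_l=\dot x_l-g_lx_{l+1}$$

vanish for $l<i$.

*Levels $l<j$.* Put $a_l=l-j+\frac54$. Since $x_j\in\mathcal O^{5/4}$, the third rule gives $x_l\in\mathcal O^{a_l}$. If $\hat x_l\in\mathcal O^{a_l-1}$, then the rules give successively

$$e_l\in\mathcal O^{a_l},\qquad k_l\in\mathcal O^{\min\{a_l,0\}},\qquad \hat x_{l+1}\in\mathcal O^{a_l}.$$

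Induction from $\hat x_1=0$ shows that $\hat x_j,e_{j-1}\in\mathcal O^{1/4}$.

*Levels $j\le l\le i$.* Put $a_j=1$ and $a_{l+1}=3a_l-1\ge a_l+1$. Then $x_l\in\mathcal O^{l-j+1}\subset\mathcal O^{a_l}$, and induction gives

$$e_l\in\mathcal O^{a_l},\qquad k_l\in\mathcal O^{2a_l-1},\qquad \hat x_{l+1}\in\mathcal O^{3a_l-1}.$$

The recursion gives $a_{i+1}=p^*_{ij}=:p$.

*Levels $l>i$.* Here $e_l=0$, so $\hat x_{l+1}=\sigma\dot{\hat x}_l-e_{l-1}\in\mathcal O^{p+l-i}$. Consequently,

$$\varphi_l\in\mathcal O^{p+l-i}\qquad(l\ge i). \tag{C.1}$$

**The plant.** Let $\chi$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $B>\max\{A,1\}$, define

$$d_l(x_j)=\chi(x_j/B)\,\varphi_l(1-A/x_j)\quad\text{for }x_j>B,$$

and $d_l=0$ otherwise. This plant is smooth and has SF form, since $d_l=0$ for $l<i$. Once $A/\tau\ge2B$, the prescribed trajectory solves its closed loop. The loop is autonomous, so a time shift gives finite escape from an initial state at $t=0$.

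The derivative $d/dx_j$ corresponds to $A^{-1}\tau^2D$, which preserves $\mathcal O^a$ for $a\ge0$. By (C.1), $d_l$ and its first $n$ derivatives are bounded by $C|x_j|^{p+l-i}$, with $C$ independent of $B$. For $l>i$, we have $p+l-i<p^*_{lj}$, because consecutive critical exponents differ by at least $3$. This proves (a).

For (b), increase each of these exponents by a small $\delta>0$. The ones with $l>i$ remain subcritical. Since $d_l$ is supported in $x_j\ge B$, the coefficient becomes $CB^{-\delta}$, which can be made arbitrarily small.

For (c), take $i=j$ and $A=(\xi_j^2|g_j|)^{-1/2}$. Since $e_j\in A\tau^{-1}+\mathcal O^{1/4}$, the three rules give

$$k_j\in\xi_j^2A^2\tau^{-1}+\mathcal O^{1/4},\qquad
x_{j+1}=\hat x_{j+1}\in-\xi_j^2A^3\tau^{-2}+\mathcal O^{5/4}.$$

The leading term of $\varphi_j$ is $A(1+g_j\xi_j^2A^2)\tau^{-2}=0$. Thus $\varphi_j\in\mathcal O^{5/4}$. The only critical exponent in the construction drops from $2$ to $5/4$, so the plant is subcritical. ∎

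## Appendix D. Proof of Theorem 4.1

Use the normalization of Appendix A with $\xi=1$. Fix a solution and a time $T$ in its interval of existence. Constants may now depend on the initial state and on $\nu$, but not on $T$.

Choose $\delta\in(0,1]$ with $\delta\le p^*_{ij}-p_{ij}$ for all $j\le i$. Choose $\mu\in(1,3)$ so close to $3$ that, for $i=1,\dots,n$,

$$3^{i+1}-2\delta\le\mu^{i+1},\qquad 2\cdot3^{i-1}\le\tfrac12(\mu-1)\mu^i. \tag{D.1}$$

Let $w\ge1$ be the least number such that

$$|e_i|,\ z_i\le R_i:=w^{\mu^i}\quad\text{on }[0,T],\qquad i=1,\dots,n.$$

Then $W_i=w^{3^i}$ is an envelope. Define $\tilde S_0=0$ and $\tilde S_i^2=W_{i-1}^2\tilde S_{i-1}^2+q_i^2$. As before, $\tilde S_i\lesssim W_i$, and (A.7) holds with $\tilde S$ in place of $S$.

**Step 1: the interconnections.** We show that

$$|v_i|\lesssim bW_{i-1}^2+w^{-\delta}W_i\tilde S_i. \tag{D.2}$$

In case (a), $\tilde S_i=S_i$, and this is Lemma A.1.

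In case (b), $|e_j|\lesssim1+q_j$ and $x_j=e_j-F_{j-1}$, with $F_0=0$. Hence $|x_j|\lesssim W_{j-1}+\tilde S_j$. Moreover,

$$W_{j-1}^{p^*_{ij}}=w^{(3^i+3^{j-1})/2}\le W_{i-1}^2,\qquad
\tilde S_j^{p_{ij}}\lesssim w^{-\delta}W_i\tilde S_i.$$

Thus $d_i$ and $e_{i-1}$ satisfy the bound in (D.2). Since $\dot{\hat x}_1=0$, this settles $i=1$. If (D.2) holds below $i$, then (6) gives $|\dot e_l|\lesssim W_{i-1}+\tilde S_i$ for $l<i$. Also,

$$|\dot k_{i-1}e_{i-1}|\lesssim q_{i-1}W_{i-1}^2\le W_{i-1}\tilde S_i.$$

Therefore $|\dot{\hat x}_i|=|\dot F_{i-1}|\lesssim W_{i-1}^2+W_{i-1}\tilde S_i$, which completes the induction.

**Step 2: the energy supplied to one SS.** Since $\dot z_i=\xi_i^2q_i(q_i+\nu)$,

$$\int_0^T(q_i^2+bq_i)\,dt\lesssim R_i.$$

Induction gives $\int_0^T\tilde S_i^2\,dt\lesssim W_i$. By (D.2), the Cauchy–Schwarz inequality, and (D.1),

$$\int_0^Tq_i|h_i|\,dt
\lesssim R_i^{1/2}\big(R_i^\mu+w^{-2\delta}W_i^3\big)^{1/2}+R_iW_{i-1}^2
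\lesssim R_i^{(1+\mu)/2}.$$

Multiply (6) by $\xi_i^2q_i\operatorname{sgn}e_i$ and integrate. For $t\le T$,

$$\tfrac12\xi_i^2q_i(t)^2+I_i(t)\le B_i:=CR_i^{(1+\mu)/2},\qquad
I_i(t)=\int_0^tg_iN(z_i)\dot z_i\,ds. \tag{D.3}$$

**Step 3: a quantitative Nussbaum estimate.** By continuity, $g_i$ has constant sign. Put $\zeta(s)=\exp(s^2)-1$, and consider positive integers $m$ with $(-1)^m=\operatorname{sgn}g_i$. Since $\cos1>\frac12$,

$$g_iN(z)\ge\tfrac12\underline gz\qquad\text{for }\zeta(m\pi-1)\le z\le\zeta(m\pi).$$

Everywhere, $|g_iN(z)|\le\bar gz$. The function $z_i$ is nondecreasing, and $\zeta(m\pi-1)/\zeta(m\pi)\to0$. Hence, for all sufficiently large such $m$, the equality $z_i(t)=\zeta(m\pi)$ implies

$$I_i(t)\ge\tfrac14\underline g\big(\zeta(m\pi)^2-\zeta(m\pi-1)^2\big)-\tfrac12\bar g\,\zeta(m\pi-1)^2
\ge\tfrac18\underline g\,\zeta(m\pi)^2.$$

By (D.3), $z_i$ cannot reach any of these levels that exceeds $(8B_i/\underline g)^{1/2}$. The logarithms of consecutive levels have ratio tending to $1$. Therefore $z_i(T)\le C_\varepsilon B_i^{1/2+\varepsilon}$ for every $\varepsilon>0$.

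Since $|I_i|\le\bar gz_i^2/2$, (D.3) also gives $q_i^2\lesssim B_i+z_i^2$. Fix $s$ with $(1+\mu)/4<s<1$. Then

$$|e_i|+z_i\lesssim R_i^s\quad\text{on }[0,T]. \tag{D.4}$$

**Step 4: conclusion.** If $w>1$, minimality implies that some $|e_i|$ or $z_i$ attains $R_i$ on $[0,T]$. Then (D.4) gives $w\le R_i\lesssim1$. Thus $e$ and $z$ are bounded independently of $T$.

Lemma A.1 in case (a), and Step 1 with (5) in case (b), show that $x,u,\dot e$ are bounded. The solution is therefore global, and each nondecreasing $z_i$ converges. Each $q_i$ is Lipschitz and square integrable, so $q_i\to0$. This proves (b). In case (a), it gives $|x_i|\lesssim S_i\to0$. ∎

## References

Bechlioulis, C. P., & Rovithakis, G. A. (2014). A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems. *Automatica, 50*.

Bullinger, E., & Allgöwer, F. (2005). Adaptive λ-tracking for nonlinear higher relative degree systems. *Automatica, 41*.

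Byrnes, C. I., & Willems, J. C. (1984). Adaptive stabilization of multivariable linear systems. *Proc. 23rd IEEE Conference on Decision and Control*.

Guo, L. (1997). On critical stability of discrete-time adaptive nonlinear control. *IEEE Transactions on Automatic Control, 42*.

Hoagg, J. B., & Bernstein, D. S. (2004). Direct adaptive dynamic compensation for minimum phase systems with unknown relative degree. *Proc. 43rd IEEE Conference on Decision and Control*.

Ilchmann, A., & Ryan, E. P. (1994). Universal λ-tracking for nonlinearly-perturbed systems in the presence of noise. *Automatica, 30*.

Ioannou, P. A., & Kokotović, P. V. (1984). Instability analysis and improvement of robustness of adaptive control. *Automatica, 20*.

Karafyllis, I., Aslanidis, A., & Krstic, M. (2026). Partial-state deadzone-adapted disturbance suppression control for strict-feedback systems. arXiv:2610.05797.

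Malisoff, M., & Mazenc, F. (2009). *Constructions of strict Lyapunov functions*. Springer.

Nussbaum, R. D. (1983). Some remarks on a conjecture in parameter adaptive control. *Systems & Control Letters, 3*.

Shahna, M. H., Humaloja, J.-P., & Mattila, J. (2025). Model reference-based control with guaranteed predefined performance for uncertain strict-feedback systems. arXiv preprint, February 2025.

Swaroop, D., Hedrick, J. K., Yip, P. P., & Gerdes, J. C. (2000). Dynamic surface control for a class of nonlinear systems. *IEEE Transactions on Automatic Control, 45*.

Ye, X., & Jiang, J. (1998). Adaptive nonlinear design without a priori knowledge of control directions. *IEEE Transactions on Automatic Control, 43*.

Zhang, J.-X., & Yang, G.-H. (2019). Low-complexity tracking control of strict-feedback systems with unknown control directions. *IEEE Transactions on Automatic Control, 64*.
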